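# Two Langevin Critics Suffice for Optimistic Actor-Critic in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin et al. (2026) analyzed an actor-critic method for $d$-dimensional linear MDPs that explores with Langevin Monte Carlo. It uses $\widetilde O(d)$ critic samples, assumes that the policy features approximate the resulting nonlinear critics, and has a weaker guarantee than its counterpart with explicit bonuses. We show that all three costs can be avoided. With two Langevin critics and an actor with $2d+1$ parameters per step, we obtain regret $\widetilde O(dH^2\sqrt K+d^2H^4)$ over $K$ episodes of length $H$. The bound needs no expressivity assumption and also holds for adversarial rewards under full information. For polynomially many actions, it improves the best previous bound for policy optimization by a factor of $\sqrt d$. The way the critics are combined matters: the usual clipped maximum suffers linear regret with any constant number of samples, at every temperature and step size.

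## 1 Introduction

Deep actor-critic methods commonly train two critics (Fujimoto et al., 2018), and their disagreement has been used as an exploration signal (Ciosek et al., 2019). Provably efficient methods use more expensive devices. In linear MDPs, most keep a $d\times d$ matrix inside the policy to evaluate an upper confidence bound (UCB) bonus (Sherman et al., 2023; Cassel and Rosenberg, 2024).

Lin et al. (2026) narrow this gap. Their critic is the clipped maximum of $M$ Langevin Monte Carlo (LMC) samples. Their actor projects the natural policy gradient (NPG) update onto log-linear policies with $d_x$ features. Three issues remain. First, the analysis takes $M=\widetilde O(d)$, while the main experiments take $M=1$. Second, the policy features must uniformly approximate every critic that can arise, and no bound on the required $d_x$ is given. Third, the regret bound is $\sqrt d$ times that of their UCB variant, which they interpret as a cost of randomization.

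**Table 1.** Policy optimization in linear MDPs. Logarithmic factors, including $\log\lvert\mathcal A\rvert$, are omitted.

| Algorithm | Off-policy sample complexity | Exploration | Expressivity assumption | Inference cost per episode |
|---|---|---|---|---|
| Sherman et al. (2023) | $d^4H^7\epsilon^{-2}$ | UCB | no | $d^3H\lvert\mathcal A\rvert$ |
| Cassel and Rosenberg (2024) | $(d^3H^4+dH^5)\epsilon^{-2}$ | UCB | no | $d^2H\lvert\mathcal A\rvert$ |
| Lin et al. (2026) | $(d^3+dd_x)H^4\epsilon^{-2}$ | UCB | yes | $d_xH\lvert\mathcal A\rvert$ |
| Lin et al. (2026) | $(d^4+d^2d_x)H^4\epsilon^{-2}$ | $\widetilde O(d)$ critics | yes | $d_xH\lvert\mathcal A\rvert$ |
| This paper | $d^2H^4\epsilon^{-2}$ | 2 critics | no | $dH\lvert\mathcal A\rvert$ |

Other results also suggest that randomized exploration is expensive. Ensemble sampling needs at least $d/2$ models even in linear bandits (Janz et al., 2026). The randomized policy optimization method of Cassel et al. (2024), designed for aggregate feedback, uses a logarithmic ensemble and a warm-up phase, and has regret $\widetilde O(\sqrt{d^5H^9K})$. This leads to our question:

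> *Can two Langevin critics make an actor with $O(d)$ parameters per step explore every linear MDP, and at what statistical cost?*

They can, and the guarantee improves on those known for policy optimization with bonuses.

**Contribution 1.** In Sections 3 and 4, we introduce an actor that accumulates the mean of the two critics but keeps only their newest disagreement. It need not be close to the NPG policy. We show that it nevertheless satisfies an optimistic regret bound on average over the noise, so no projection error appears.

**Contribution 2.** In Section 5, we show that randomization simplifies the critic's statistical problem. Our value functions depend on three vectors and a counter, with no matrix. The confidence radius is therefore $\widetilde O(H\sqrt d)$ rather than the usual $\widetilde O(Hd)$.

**Contribution 3.** In Section 6, we prove the regret bound and the sample complexity in Table 1. We also prove that the clipped-maximum rule, with exact posterior sampling, has linear regret for every constant $M$. This holds even when its projection error is zero.

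## 2 Preliminaries

**Finite-Horizon Linear MDP.** We use the model of Jin et al. (2020), with a measurable state space $\mathcal S$, a finite action set with $|\mathcal A|\ge2$, and a fixed initial state $s_1$. Rewards may change between episodes.

**Definition 2.1.** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, unknown $\mathbb R^d$-valued signed measures $\psi_h$, and unknown vectors $\upsilon_{k,h}$ such that
$$\mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\psi_h(\cdot),\qquad r_{k,h}(s,a)=\phi(s,a)^\top\upsilon_{k,h}\in[0,1].$$
Moreover, $\|\upsilon_{k,h}\|_2\le\sqrt d$, and $\|\int V\,\mathrm d\psi_h\|_2\le\sqrt d$ for every measurable $V:\mathcal S\to[0,1]$.

**Learning Objective.** The rewards $r_k$ may depend on all earlier episodes, but not on the learner's randomness in episode $k$. After episode $k$, the learner can evaluate $r_{k,h}$ at the pairs it has visited at step $h$. This covers two settings:

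- a fixed unknown reward observed along trajectories, as in Lin et al. (2026);
- adaptive adversarial rewards with full information.

Let $V^\pi_k$ be the expected return of a Markov policy $\pi$ under $r_k$. The regret is
$$\mathrm{Reg}_K=\sup_\pi\sum_{k=1}^K\big(V^\pi_k-V^{\pi_k}_k\big).$$
For fixed rewards, the uniform mixture of $\pi_1,\dots,\pi_K$ has suboptimality $\mathrm{Reg}_K/K$.

**Notation.** We write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$ and $\|v\|_\Lambda=\sqrt{v^\top\Lambda v}$. The map $\mathrm{Clip}_I$ projects onto the interval $I$. For a failure probability $\delta\in(0,1)$, let
$$L=\log(10dHK/\delta),\qquad L_{\mathcal A}=L+\min\{d,\log|\mathcal A|\},\qquad U_h=4(H-h+1).$$
The notation $\widetilde O$ hides powers of $L$ and $\log|\mathcal A|$.

## 3 An Actor-Critic Framework with Two Critics

At each step $h$, the critics train on a set $\mathcal D_h$ of past episodes. Define
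$$\Lambda_h=I+\sum_{i\in\mathcal D_h}\phi_{i,h}\phi_{i,h}^\top,\qquad \Lambda^\circ_{k,h}=I+\sum_{i<k}\phi_{i,h}\phi_{i,h}^\top .$$

**Algorithm 1: Twin-Critic Actor-Critic**

*Input:* step size $\eta$ and radius $\Gamma$. Set $\mathcal D_h=\emptyset$, $\theta_h=0$ and $t_h=0$ for all $h$.

For $k=1,\dots,K$:

1. **Refresh.** For each $h$ with $\det\Lambda^\circ_{k,h}>2\det\Lambda_h$, set $\mathcal D_h\gets[k-1]$, $\theta_h\gets0$ and $t_h\gets0$.
2. **Draw noise.** For each $h$, draw fresh Langevin noise and compute the disagreement $u_{k,h}$ in (5).
3. **Collect data.** Play one trajectory with $\pi_{k,h}=\pi(\theta_h,u_{k,h},t_h)$, defined in (2).
4. **Update critics.** Set $\widehat V_{k,H+1}=0$. For $h=H,\dots,1$, run the chains (4) with the noise from Line 2 and compute their mean $\bar w_{k,h}$. Set $\widehat V_{k,h}=V_h(\cdot\,;\bar w_{k,h},\theta_h,u_{k,h},t_h)$, defined in (3).
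5. **Update actor.** For each $h$, set $\theta_h\gets\theta_h+\eta\bar w_{k,h}$ and $t_h\gets t_h+1$.

A subscript $k$ on $\mathcal D_h,\Lambda_h,\theta_h,t_h$ denotes the value after Line 1. An *epoch* of step $h$ is a maximal run of episodes with the same $\mathcal D_{k,h}$. Since $\det\Lambda^\circ_{k,h}\le(1+K)^d$, each step has at most
$$N_{\rm ep}=1+d\log_2(1+K)$$
epochs. The determinant rule is due to Abbasi-Yadkori et al. (2011). Restarting the actor when it fires follows Cassel et al. (2024) and Cassel and Rosenberg (2024).

## 4 Instantiating the Actor: Keeping the Newest Disagreement

### 4.1 The Policy Class

Following the heuristic of Ciosek et al. (2019), consider the estimate $\phi^\top\bar w+|\phi^\top u|$. Here $\bar w$ is the mean of the two critics and $u$ is their scaled difference. After $t$ updates, NPG would have logits
$$\eta\sum_{j<t}\phi^\top\bar w_j+\eta\sum_{j<t}|\phi^\top u_j|.$$
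The first sum is stored in one vector, whereas the second has $t$ nonlinear terms. We replace the second sum by $t$ copies of a single fresh term.

Given $(\theta,u,t)$, define
$$z(s,a)=|\phi(s,a)^\top u|,\qquad p(a\mid s)\propto\exp\big(\phi(s,a)^\top\theta+\eta t\,z(s,a)\big).\tag{1}$$
Let $a^u(s)$ maximize $z(s,\cdot)$, with ties broken in a fixed order. Define the *gate* $g(s)=\mathrm{Clip}_{[0,1]}(\max_az(s,a)-1)$. The policy $\pi(\theta,u,t)$ is
$$\pi(a\mid s)=(1-g(s))\,p(a\mid s)+g(s)\,\mathbf 1\{a=a^u(s)\}.\tag{2}$$
It needs two inner products per action. For a mean critic $w$, its estimated value is
$$V_h(s;w,\theta,u,t)=(1-g(s))\,\mathrm{Clip}_{[0,U_h]}\Big(\sum_ap(a\mid s)\big[\phi(s,a)^\top w+z(s,a)\big]\Big)+g(s)\,U_h.\tag{3}$$

When the critics disagree strongly, the actor tries the disputed action and the state receives the maximal value. This is a randomized form of the optimistic default values of Brafman and Tennenholtz (2002) and Zanette et al. (2020).

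### 4.2 Optimism on Average

A single draw of $u$ can badly understate the uncertainty of an action. The next lemma shows that this does no harm on average.

**Lemma 4.1.** *Fix $h$, a state $s$, and numbers $\varepsilon(a)\ge0$. Let $u$ be a centered Gaussian vector such that $\phi(s,a)^\top u$ has standard deviation at least $4\varepsilon(a)$ for every $a$. For $t=0,\dots,n-1$, let $w_t\in\mathbb R^d$ and $\mathcal T_t:\mathcal A\to[0,U_h-3]$ be deterministic, with*
$$|\phi(s,a)^\top w_t-\mathcal T_t(a)|\le\varepsilon(a)\quad\text{for all }a.$$
*Let $\theta_t=\eta\sum_{j<t}w_j$. Then, for every $a\in\mathcal A$,*
$$\sum_{t=0}^{n-1}\Big(\mathcal T_t(a)-\mathbb E_uV_h(s;w_t,\theta_t,u,t)\Big)\le R_n:=\frac{\log|\mathcal A|}{\eta}+18\eta H^2n.$$

The proof is in Appendix A. It uses the same $u$ for all $t$, so that (1) becomes exactly exponential weights. This exchange of fresh and fixed noise comes from the analysis of follow-the-perturbed-leader (Kalai and Vempala, 2005; Hutter and Poland, 2005). The additional step here is to show that the surplus earned when the gate opens pays for the draws on which it wrongly stays shut.

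## 5 Instantiating the Critic: Two Langevin Chains

### 5.1 LMC with Two Chains

Fix $(k,h)$ and write $\Lambda=\Lambda_{k,h}$. The critic loss is
$$\ell(w)=\frac12\sum_{i\in\mathcal D_{k,h}}\big[r_{k,h}(s_{i,h},a_{i,h})+\widehat V_{k,h+1}(s_{i,h+1})-\phi_{i,h}^\top w\big]^2+\frac12\|w\|_2^2,$$
with minimizer $\widehat w_{k,h}$. Let $\alpha=1/(2\lambda_{\max}(\Lambda))$ and $J=\lceil2\kappa\log(4HK)\rceil$, where $\kappa\le K$ is the condition number of $\Lambda$. For $m\in\{1,2\}$, start at $w^{(m,0)}=0$ and iterate
$$w^{(m,j)}=w^{(m,j-1)}-\alpha\nabla\ell(w^{(m,j-1)})+\sqrt\alpha\,\nu^{(m,j)},\qquad j\in[J],\tag{4}$$
with independent $\nu^{(m,j)}\sim\mathcal N(0,I)$. Then set
$$\bar w_{k,h}=\tfrac12\big(w^{(1,J)}+w^{(2,J)}\big),\qquad u_{k,h}=6\Gamma\big(w^{(1,J)}-w^{(2,J)}\big).\tag{5}$$

The regression targets cancel in the difference. Hence $u_{k,h}$ can be computed before the episode by running (4) with zero targets. The use of Gaussian regression noise to estimate an elliptical bonus also appears in Ishfaq et al. (2021) and Ash et al. (2022), with larger ensembles.

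Let $\mathcal F_{k-1}$ contain everything determined before Line 2 of episode $k$, including $r_k$.

**Lemma 5.1.** *Given $\mathcal F_{k-1}$, the vectors $u_{k,1},\dots,u_{k,H}$ are independent, and each $u_{k,h}$ is independent of $\bar w_{k,h}$. Moreover, $u_{k,h}\sim\mathcal N(0,C_{k,h})$, where $C_{k,h}$ is constant within an epoch and*
$$16\Gamma^2\Lambda_{k,h}^{-1}\preceq C_{k,h}\preceq49\Gamma^2\Lambda_{k,h}^{-1}.$$

### 5.2 Error Bound

Define
$$\mathcal T_{k,h}=r_{k,h}+\mathbb P_h\widehat V_{k,h+1},\qquad \varepsilon_{k,h}(s,a)=\Gamma\|\phi(s,a)\|_{\Lambda_{k,h}^{-1}},\qquad\gamma=\sqrt d+\sqrt{2L}.$$
Since $\widehat V_{k,h+1}\in[0,U_{h+1}]$, we always have $\mathcal T_{k,h}\in[0,U_h-3]$.

**Lemma 5.2.** *Let $\eta\le1$ and $\Gamma=c_0H\sqrt{dL}$ for a sufficiently large absolute constant $c_0$. With probability at least $1-2\delta/5$, for all $(k,h,s,a)$,*
$$|\phi(s,a)^\top\bar w_{k,h}-\mathcal T_{k,h}(s,a)|\le\varepsilon_{k,h}(s,a),\qquad\|u_{k,h}\|_{\Lambda_{k,h}}\le7\Gamma\gamma.$$

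A UCB value function contains the matrix $\Lambda^{-1}$, which contributes $d^2$ to the usual log-covering bound. In (3), that matrix affects only the distribution of $u$, so the log-covering number is $\widetilde O(d)$. Both lemmas are proved in Appendix B.

## 6 Sample Complexity Analysis

### 6.1 Two Critics Suffice

**Theorem 6.1.** *Run Algorithm 1 with $\Gamma$ as in Lemma 5.2 and $\eta=\sqrt{N_{\rm ep}\log|\mathcal A|/(18H^2K)}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_K=O\Big(dH^2L\sqrt{L_{\mathcal A}K}+H^2\sqrt{dLK\log|\mathcal A|}+d^2H^4L^2L_{\mathcal A}\Big).$$
*For fixed rewards and any $\epsilon\in(0,1]$, the mixture policy is therefore $\epsilon$-optimal after $\widetilde O(d^2H^4\epsilon^{-2})$ trajectories. The running time is polynomial in $d$, $H$, $K$ and $|\mathcal A|$.*

*Proof Sketch.* Average the estimated value over the disagreement, holding its other arguments fixed:
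$$\overline V_{k,h}(s)=\mathbb E_{u\sim\mathcal N(0,C_{k,h})}V_h(s;\bar w_{k,h},\theta_{k,h},u,t_{k,h}).$$
The regret against a policy $\pi$ equals
$$\underbrace{\sum_{k,h}\mathbb E_\pi\big[\mathcal T_{k,h}-\overline V_{k,h}\big]}_{\rm(I)}+\underbrace{\sum_{k,h}\mathbb E_\pi\big[\overline V_{k,h}-\widehat V_{k,h}\big]}_{\rm(II)}+\underbrace{\sum_{k,h}\mathbb E_{\pi_k}\big[\widehat V_{k,h}-\mathcal T_{k,h}\big]}_{\rm(III)},\tag{6}$$
where the functions are evaluated at step $h$ of an independent trajectory. Lemma 4.1 bounds (I) in each epoch. Term (II) is a martingale by Lemma 5.1. Term (III) reduces to an elliptical potential. Appendix C gives the full proof. ∎

**Comparison to Lin et al. (2026).** Theorem 6.1 has no projection error and saves at least a factor of $d^2$ in samples over their LMC bound. In exchange, the actor is restarted $\widetilde O(d)$ times per step, and its policy class (2) is not log-linear.

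**Comparison to other policy optimization methods.** The best previous bound we know, for fixed or full-information rewards, is $\widetilde O(\sqrt{(d^3H^4+dH^5)K})$ by Cassel and Rosenberg (2024). Our leading term gains a factor of $\sqrt{d/\min\{d,\log|\mathcal A|\}}$, up to powers of $L$. For the harder problem of adversarial bandit feedback, which we do not treat, Levy et al. (2026) obtain $\widetilde O((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$.

**Comparison to value-based methods.** The following results require fixed rewards. Value iteration with LMC has regret $\widetilde O(d^{3/2}H^2\sqrt K)$ (Ishfaq et al., 2024a). Feel-good Thompson sampling attains $\widetilde O(dH^2\sqrt K)$ plus a term for the error in sampling a tilted posterior (Ishfaq et al., 2024b). Our chains use only the ridge loss. Variance-weighted UCB attains the smaller leading term $dH^{3/2}\sqrt K$ (He et al., 2023), with an additive term of $d^5H^4$ in Zhao et al. (2026). We do not claim minimax optimality.

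### 6.2 The Clipped Maximum Fails with Constantly Many Critics

Could one simply lower $M$ in the algorithm of Lin et al. (2026)? Take $H=1$ and one-hot features, used by both actor and critic. Their projection is then exact. To exclude sampling error as a cause of failure, replace LMC by exact posterior sampling. The off-policy algorithm becomes
$$\pi_{k+1}(a)\propto\exp\Big(\eta\sum_{j\le k}\widehat Q_j(a)\Big),\qquad \widehat Q_j(a)=\mathrm{Clip}_{[0,1]}\Big(\max_{m\in[M]}\phi(a)^\top w_j^{(m)}\Big).\tag{7}$$
Here the $w_j^{(m)}\sim\mathcal N(\widehat w_j,\sigma^2\Lambda_j^{-1})$ are conditionally independent. The ridge estimate $\widehat w_j$ and its matrix $\Lambda_j$ use the first $j$ episodes and unit regularization.

**Theorem 6.2.** *Fix $M\ge1$. There is a constant $C_M$ such that, for all large $K$, there is an instance with $H=1$, fixed rewards, one-hot features, $d\le(\log K)^{C_M}$ and $|\mathcal A|\le K^3$ on which (7) has*
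$$\mathrm{Reg}_K=\frac{K}{M2^{M+2}}$$
*with probability $1-o(1)$, uniformly over all $\eta,\sigma>0$.*

On the same instances, Theorem 6.1 gives regret $\sqrt K\,\mathrm{polylog}(K)$.

*Proof Sketch.* We hide one optimal action among heavily duplicated decoys. It is unlikely to be played unless its accumulated score exceeds all others. The scores of untried actions are independent random walks, and trying a decoy barely lowers its score. With polylogarithmically many walks, a specified one is unlikely ever to lead within $K$ steps. Appendix D gives the full proof. ∎

## 7 Conclusion

Two Langevin critics and an actor with $2d+1$ parameters per step explore every linear MDP efficiently. Their disagreement is a one-vector description of the uncertainty, which reduces both the cost of acting and the complexity of the critic's targets.

Our analysis is off-policy, uses restarts, and runs the chains until they mix. It is open whether restarts and mixing are needed with two critics. It is also open whether the factor $\sqrt{\min\{d,\log|\mathcal A|\}}$ can be removed for an actor of this size.

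## A Analysis of the Actor (Proof of Lemma 4.1)

The tools (T1)–(T5) are stated in Appendix E. We omit $s$ from the notation and fix the comparator action $a$. Let $\bar\varepsilon=\max_b\varepsilon(b)$ and
$$S(u)=\sum_{t<n}\big(V_h(w_t,\theta_t,u,t)-\mathcal T_t(a)\big).$$
We must show that $\mathbb ES(u)\ge-R_n$. Note that $z$ and $g$ depend on $u$ but not on $t$.

**Bounds for fixed $u$.** If $g=1$, every value equals $U_h$, so
$$S(u)\ge3n.\tag{8}$$

Now suppose that $g<1$ and $\bar\varepsilon\le4H$. Then $z(b)<2$ for all $b$. The gains $f_t(b)=\phi(b)^\top w_t+z(b)$ therefore lie in $[-\bar\varepsilon,\,U_h-1+\bar\varepsilon]$, an interval of length at most $12H$. The distribution in (1) is $p_t\propto\exp(\eta\sum_{j<t}f_j)$. By (T1),
$$\sum_t\langle p_t,f_t\rangle\ge\sum_tf_t(a)-R_n\ge\sum_t\mathcal T_t(a)+n\big(z(a)-\varepsilon(a)\big)-R_n.$$
Clipping lowers $\langle p_t,f_t\rangle$ by at most $(\bar\varepsilon-1)_+$. Mixing the clipped value with $U_h$ cannot lower it. Hence
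$$S(u)\ge n\big(z(a)-\varepsilon(a)-(\bar\varepsilon-1)_+\big)-R_n.\tag{9}$$

**Averaging over $u$.** Bounding the Gaussian density by its maximum gives, whenever $\varepsilon(b)>0$,
$$\Pr\big(z(b)<x\big)\le\frac{x}{4\varepsilon(b)}\qquad(x>0).\tag{10}$$

*Case $\bar\varepsilon\le1$.* By (8) and (9), every $u$ satisfies
$$S(u)\ge n\big(\min\{z(a),2\}-\varepsilon(a)\big)-R_n.$$
With probability at least $1/2$, we have $z(a)\ge2\varepsilon(a)$. This follows from (10), and is trivial if $\varepsilon(a)=0$. Since $2\varepsilon(a)\le2$, we get $\mathbb E\min\{z(a),2\}\ge\varepsilon(a)$, as required.

*Case $\bar\varepsilon>1$.* Applying (10) to an action that attains $\bar\varepsilon$ gives
$$\rho:=\Pr(g<1)\le\frac1{2\bar\varepsilon}\le\frac12.$$
On $\{g<1\}$ we have $S(u)\ge-2n\bar\varepsilon-R_n$. For $\bar\varepsilon\le4H$, this follows from (9). For $\bar\varepsilon>4H$, it follows from $V_h\ge0$ and $\mathcal T_t\le4H$. Together with (8),
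$$\mathbb ES(u)\ge3n(1-\rho)-2n\bar\varepsilon\rho-R_n\ge\tfrac32n-n-R_n\ge-R_n.\qquad∎$$

## B Analysis of the Critic

### B.1 Proof of Lemma 5.1

Fix $(k,h)$, condition on $\mathcal F_{k-1}$, and let $B=I-\alpha\Lambda$. The eigenvalues of $B$ lie in $[\frac12,1-\frac1{2\kappa}]$, so $\|B^J\|_2\le1/(4HK)$. Since $\nabla\ell(w)=\Lambda(w-\widehat w_{k,h})$, unrolling (4) gives
$$w^{(m,J)}=(I-B^J)\widehat w_{k,h}+\zeta^{(m)},\qquad\zeta^{(m)}=\sqrt\alpha\sum_{l=0}^{J-1}B^l\nu^{(m,J-l)}.$$
As in Ishfaq et al. (2024a), the $\zeta^{(m)}$ are independent centered Gaussians with covariance
$$\Sigma=\alpha\sum_{l=0}^{J-1}B^{2l}=(I-B^{2J})\Lambda^{-1}(I+B)^{-1}.$$
These matrices commute, so comparing eigenvalues gives $\frac14\Lambda^{-1}\preceq\Sigma\preceq\frac23\Lambda^{-1}$. With $\bar\zeta_{k,h}=(\zeta^{(1)}+\zeta^{(2)})/2$, we obtain
$$\bar w_{k,h}=(I-B^J)\widehat w_{k,h}+\bar\zeta_{k,h},\qquad u_{k,h}=6\Gamma(\zeta^{(1)}-\zeta^{(2)}).\tag{11}$$

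Thus $C_{k,h}=72\Gamma^2\Sigma$. This matrix is determined by $\Lambda$ and lies between $18\Gamma^2\Lambda^{-1}$ and $48\Gamma^2\Lambda^{-1}$.

The vector $u_{k,h}$ depends only on the noise at step $h$, which gives independence across steps. It is independent of $\bar\zeta_{k,h}$, because the sum and difference of two i.i.d. Gaussians are independent. Finally, all buffers contain only episodes before $k$. Hence $\widehat w_{k,h}$ depends only on $\mathcal F_{k-1}$ and the noise at steps after $h$. By (11), $u_{k,h}$ is independent of $\bar w_{k,h}$. ∎

### B.2 Proof of Lemma 5.2

**Bounded parameters.** The covariance of $\bar\zeta_{k,h}$ is at most $\Lambda_{k,h}^{-1}$. By (T4) and Lemma 5.1, with probability at least $1-2KHe^{-L}\ge1-\delta/5$,
$$\|\bar\zeta_{k,h}\|_{\Lambda_{k,h}}\le\gamma,\qquad\|u_{k,h}\|_{\Lambda_{k,h}}\le7\Gamma\gamma\qquad\text{for all }k,h.\tag{12}$$

Let $X$ be the design matrix and $y$ the vector of regression targets, whose entries lie in $[0,4H]$. Then
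$$\|\widehat w_{k,h}\|^2_{\Lambda_{k,h}}=y^\top X(I+X^\top X)^{-1}X^\top y\le\|y\|_2^2\le16H^2K.$$
In particular, $\|B^J\widehat w_{k,h}\|_{\Lambda_{k,h}}\le1$. Since $\Lambda_{k,h}\succeq I$ and $\eta\le1$, on the event (12) the Euclidean norms of $\bar w_{k,h}$, $\theta_{k,h}$ and $u_{k,h}$ are at most
$$R=K(4H\sqrt K+\gamma)+7\Gamma\gamma.$$

**Covering number.** Let $\mathcal V_h$ consist of the functions (3) with $\|w\|_2,\|\theta\|_2,\|u\|_2\le R$ and $t\in\{0,\dots,K-1\}$. This class is deterministic, and it contains every $\widehat V_{k,h}$ on the event (12).

Fix $t$ and move each of the three vectors by at most $\rho$ within the ball. The logits move by at most $K\rho$, so $p(\cdot\mid s)$ moves by at most $2K\rho$ in $\ell_1$, by (T5). The bracket in (3) is bounded by $2R$ and moves by at most $2\rho$. The gate moves by at most $\rho$. Hence $V_h$ moves by at most $(4KR+2+4H)\rho$, uniformly in $s$.

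By (T5), the $(1/K)$-covering number $N$ of $\mathcal V_h$ satisfies, for $c_0\ge1$,
$$\log N\le\log K+3d\log\big(1+2RK(4KR+2+4H)\big)=O\big(d(L+\log c_0)\big).$$

**Concentration.** Let
$$e_{k,h}=\sum_{i\in\mathcal D_{k,h}}\phi_{i,h}\big[\widehat V_{k,h+1}(s_{i,h+1})-\mathbb P_h\widehat V_{k,h+1}(s_{i,h},a_{i,h})\big].$$
We have $e_{k,H}=0$. For each $h<H$, apply (T2) to $\mathcal V_{h+1}$ with failure probability $\delta/(5H)$. Every buffer is an initial segment of the episodes. Thus, on this event and (12),
$$\|e_{k,h}\|_{\Lambda_{k,h}^{-1}}=O\big(H\sqrt{d(L+\log c_0)}\big)\quad\text{for all }k,h.$$

**Putting everything together.** We have $\mathcal T_{k,h}=\phi^\top w^\star$, where $w^\star=\upsilon_{k,h}+\int\widehat V_{k,h+1}\,\mathrm d\psi_h$ and $\|w^\star\|_2\le4H\sqrt d$. The normal equations give $\widehat w_{k,h}-w^\star=\Lambda_{k,h}^{-1}(e_{k,h}-w^\star)$. By (11),
$$\|\bar w_{k,h}-w^\star\|_{\Lambda_{k,h}}\le\|e_{k,h}\|_{\Lambda_{k,h}^{-1}}+4H\sqrt d+1+\gamma=O\big(H\sqrt{d(L+\log c_0)}\big).$$
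The implied constant does not depend on $c_0$. The bound is therefore at most $\Gamma$ when $c_0$ is large enough. The Cauchy–Schwarz inequality completes the proof. ∎

## C Proof of Sample Complexity (Theorem 6.1)

If $\eta>1$, then $H^2\sqrt{N_{\rm ep}K\log|\mathcal A|}>HK$. Since $N_{\rm ep}=O(dL)$, the regret bound is then trivial. Assume $\eta\le1$, and let $\mathcal E$ be the event of Lemma 5.2.

**Regret decomposition.** For any policy $\pi$, telescoping gives
$$V_k^\pi-\widehat V_{k,1}(s_1)=\sum_h\mathbb E_\pi\big[\mathcal T_{k,h}(s_h,a_h)-\widehat V_{k,h}(s_h)\big].$$
Subtracting the same identity for $\pi_k$ and summing over $k$ yields (6).

**Bounding Term (I).** Fix an outcome in $\mathcal E$, a step $h$, one of its epochs, and a state $s$. Within the epoch, $C_{k,h}$ and $\varepsilon_{k,h}$ are constant. By Lemmas 5.1 and 5.2, the realized sequences $\bar w_{k,h}$ and $\mathcal T_{k,h}(s,\cdot)$ satisfy the hypotheses of Lemma 4.1.

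That lemma holds for every fixed sequence of every length, and $\overline V_{k,h}$ integrates over $u$ with the other arguments fixed. We may therefore apply it outcome by outcome. Summing over epochs gives, for all $(s,a)$,
$$\sum_k\big(\mathcal T_{k,h}(s,a)-\overline V_{k,h}(s)\big)\le\frac{N_{\rm ep}\log|\mathcal A|}\eta+18\eta H^2K.$$
The law of $(s_h,a_h)$ under $\pi$ does not depend on $k$. Hence, for all $\pi$,
$${\rm(I)}\le9H^2\sqrt{N_{\rm ep}K\log|\mathcal A|}.$$

**Bounding Term (II).** Let $f_{k,h}=\overline V_{k,h}-\widehat V_{k,h}$. The pair $(\theta_{k,h},t_{k,h})$ is $\mathcal F_{k-1}$-measurable. Lemma 5.1 therefore gives $\mathbb E[f_{k,h}(s)\mid\mathcal F_{k-1}]=0$ for every $s$.

For $h\ge2$, let $m_{k,h}=\int f_{k,h}\,\mathrm d\psi_{h-1}$. By Fubini's theorem, these vectors are martingale differences, and their norms are at most $8H\sqrt d$. For every $\pi$,
$$\sum_k\mathbb E_\pi f_{k,h}(s_h)=\mathbb E_\pi[\phi(s_{h-1},a_{h-1})]^\top\sum_km_{k,h}\le\Big\|\sum_km_{k,h}\Big\|_2.$$
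Apply Azuma's inequality to each coordinate, and to $f_{k,1}(s_1)$ for $h=1$. With probability at least $1-2dHe^{-L}\ge1-\delta/5$, simultaneously for all $\pi$,
$${\rm(II)}\le8dH^2\sqrt{2KL}.$$

**Bounding Term (III).** Let $z_{k,h}=|\phi^\top u_{k,h}|$, and define the function of $(s,a)$
$$c_{k,h}=\varepsilon_{k,h}+\min\{z_{k,h},2\}+4H\,\mathbf 1\{z_{k,h}>1\}.$$
Fix $(k,h,s)$ and omit these indices. Since $\langle p,\mathcal T\rangle\in[0,U_h]$, clipping cannot increase the distance to it. On $\mathcal E$, it follows that
$$\widehat V-\langle\pi,\mathcal T\rangle\le(1-g)\langle p,\varepsilon+z\rangle+4Hg\le\langle\pi,c\rangle.$$
The last step uses two facts: $g<1$ implies $z<2$ at every action, and $g>0$ implies $z(a^u)>1$.

The functions $c_{k,h}$ are determined before trajectory $k$ is played, and they take values in $[0,\Gamma+2+4H]$. By Azuma's inequality, on $\mathcal E$ and outside an event of probability $e^{-L}\le\delta/5$,
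$${\rm(III)}\le\sum_{k,h}c_{k,h}(s_{k,h},a_{k,h})+O\big(H\Gamma\sqrt{KL}\big).\tag{13}$$

Given $\mathcal F_{k-1}$, the state $s_{k,h}$ depends on the Langevin noise only through $u_{k,1},\dots,u_{k,h-1}$. It is therefore independent of $u_{k,h}$. A Gaussian tail bound and a union bound show that, with probability at least $1-2KHe^{-L}\ge1-\delta/5$,
$$z_{k,h}(s_{k,h},a)\le7\Gamma\sqrt{2(L+\log|\mathcal A|)}\,\|\phi(s_{k,h},a)\|_{\Lambda_{k,h}^{-1}}\quad\text{for all }k,h,a.$$
On $\mathcal E$, Cauchy–Schwarz gives the same bound with $\gamma$ in place of the square root. Write $b_{k,h}=\|\phi_{k,h}\|_{\Lambda_{k,h}^{-1}}$. Taking the better of the two bounds gives $z_{k,h}(s_{k,h},a_{k,h})\le14\Gamma\sqrt{L_{\mathcal A}}\,b_{k,h}$. Since $\mathbf 1\{z>1\}\le z^2$,
$$c_{k,h}(s_{k,h},a_{k,h})=O\big(\Gamma\sqrt{L_{\mathcal A}}\,b_{k,h}+H\Gamma^2L_{\mathcal A}\,b_{k,h}^2\big).$$

The refresh rule ensures $\Lambda_{k,h}\preceq\Lambda^\circ_{k,h}$ and $\det\Lambda^\circ_{k,h}\le2\det\Lambda_{k,h}$. The eigenvalues of $\Lambda_{k,h}^{-1/2}\Lambda^\circ_{k,h}\Lambda_{k,h}^{-1/2}$ are thus at least $1$ and have product at most $2$. Hence $\Lambda^\circ_{k,h}\preceq2\Lambda_{k,h}$. By (T3) and Cauchy–Schwarz,
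$$\sum_kb_{k,h}^2\le4dL,\qquad\sum_kb_{k,h}\le2\sqrt{dLK}.$$
Substituting these bounds and $\Gamma=c_0H\sqrt{dL}$ into (13) gives
$${\rm(III)}=O\big(dH^2L\sqrt{L_{\mathcal A}K}+d^2H^4L^2L_{\mathcal A}\big).$$

**Putting everything together.** The failure probabilities sum to at most $\delta$, and adding the three terms proves the regret bound. Dividing by $K$ shows that $\widetilde O(d^2H^4(\epsilon^{-2}+\epsilon^{-1}))$ episodes suffice. For the running time, $J=O(K\log(4HK))$, and (3) is evaluated only at stored states. ∎

## D Proof of the Lower Bound (Theorem 6.2)

**The instance.** In this appendix, set
$$\ell=\log K,\quad b=2^{M+7},\quad k_0=\lceil\ell^{2b+1}\rceil,\quad n=k_0^3,\quad\Delta=\frac1{M2^{M+1}}\le\frac14.$$
There is one state, and there are $d=n+1$ action types with features $e_0,\dots,e_n$. Type $0$ is a single action with reward $1$. Each *decoy* type $i\in[n]$ consists of $K^2$ actions with reward $r=1-\Delta/2$. This is a linear MDP of the stated size. It suffices to show that type $0$ is never played, with probability $1-o(1)$.

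Let $N_{k,i}$ count the plays of type $i$ in the first $k$ episodes, and let $x=(N_{k,i}+1)^{-1/2}$. The critic value of decoy $i$ is
$$Y_{k,i}=\mathrm{Clip}_{[0,1]}\big(r(1-x^2)+x\sigma G_{k,i}\big).$$
Here the $G_{k,i}$, for $k\in[K]$ and $0\le i\le n$, are independent maxima of $M$ standard Gaussians. Each is drawn after $N_{k,i}$ is determined.

Define the i.i.d. variables $X_{k,i}=\mathrm{Clip}_{[0,1]}(\sigma G_{k,i})$. The critic value of any untried type, including type $0$, equals $X_{k,i}$. The *score* of a type is the sum of its critic values so far. Let $\tau=\min\{\sigma,1\}$, and let $\Phi$ be the standard normal distribution function.

**Step 1: trying a decoy barely lowers its score.** We claim that, with probability $1-o(1)$,
$$\sum_{j\le k}(X_{j,i}-Y_{j,i})\le\tau\ell^2\qquad\text{for all }k\le K,\ i\in[n].\tag{14}$$

Suppose first that $\sigma<1/\ell$. With probability $1-o(1)$, all $|G_{k,i}|\le\ell/8$. A tried decoy then has $Y\ge r/2-1/8\ge1/8\ge X$, and an untried one has $Y=X$. This gives (14).

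For $\sigma\ge1/\ell$, we show that $\mathbb Ee^{X-Y}\le1$ for every value of $x$.

- If $x^2\ge\Delta/2$, then $r(1+x)\ge(1-\Delta/2)(1+\sqrt{\Delta/2})\ge1$. Hence
$$r(1-x^2)+x\sigma G\ge(1-x)+x\sigma G\ge\min\{1,\sigma G\},$$
and so $Y\ge X$.

- If $x^2<\Delta/2$, then $r(1-x^2)\ge1-\Delta$. Let $\omega=\Delta/(x\sigma)$ and $q=\Phi(\omega)-\frac12$. We have $X-Y\le\Delta$ on $\{0<G<\omega\}$, $X-Y\le-\frac12$ on $\{-\omega<G<0\}$, and $X-Y\le0$ elsewhere. The two events have probabilities
$$(\tfrac12+q)^M-2^{-M}\le Mq,\qquad2^{-M}-(\tfrac12-q)^M\ge2^{1-M}q.$$
Using $e^\Delta-1\le\frac32\Delta$ and $1-e^{-1/2}\ge\frac38$, we obtain
$$\mathbb Ee^{X-Y}-1\le\tfrac32\Delta Mq-\tfrac38\,2^{1-M}q=0.$$

Thus $\exp\sum_{j\le k}(X_{j,i}-Y_{j,i})$ is a nonnegative supermartingale for each $i$. By Ville's inequality, all the sums stay below $\ell\le\tau\ell^2$, except with probability $n/K=o(1)$. This proves (14).

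**Step 2: early episodes.** For each $k$, the $n+1$ sums $\sum_{j\le k}X_{j,i}$ are exchangeable. Call an index *high* if at most $k_0$ other indices have a sum at least as large. There are at most $k_0+1$ high indices, as one sees by considering the smallest of their sums.

Hence index $0$ is high at some $k\le k_0$ with probability at most $k_0(k_0+1)/(n+1)=o(1)$. At most $k_0$ decoys are tried by time $k_0$. Outside this event, at every $k\le k_0$ some untried decoy therefore has score at least $\sum_{j\le k}X_{j,0}$.

**Step 3: later episodes.** Let $W_{k,i}=\sum_{j\le k}(X_{j,i}-\mathbb EX)/\tau$. The variable $X$ lies in $[0,1]$ and is a $\sigma$-Lipschitz function of a standard Gaussian vector. By Hoeffding's lemma and Gaussian concentration, the increments of $W$ are $1$-sub-Gaussian. Their variance is at least
$$\Pr(X=0)\Pr(X\ge\tau)\ge2^{-M}\Pr(G\ge1)\ge2^{-M-3}.$$

Let $y=\sqrt{\log\ell}$. The sub-Gaussian maximal inequality gives
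$$\Pr\Big(\max_{k\le2^j}W_{k,0}\ge2y\,2^{j/2}\Big)\le\ell^{-2}.$$
A union bound over $0\le j\le\lceil\log_2K\rceil$ shows that $W_{k,0}\le3y\sqrt k$ for all $k\le K$, with probability $1-o(1)$.

For $k\ge k_0$ and large $K$, the Berry–Esseen theorem gives
$$\Pr\big(W_{k,i}\ge4y\sqrt k\big)\ge1-\Phi(\sqrt b\,y)-O_M(k_0^{-1/2})\ge\tfrac12\ell^{-b}.$$
Here we used $1-\Phi(v)\ge e^{-v^2}$ for large $v$. The walks are independent. Hence, except with probability $K\exp(-n\ell^{-b}/2)=o(1)$, at every $k\in[k_0,K]$ some decoy has $W_{k,i}\ge4y\sqrt k$. For that decoy,
$$\sum_{j\le k}(X_{j,i}-X_{j,0})\ge\tau y\sqrt{k_0}\ge\tau\ell^2.$$
By (14), its score is at least $\sum_{j\le k}X_{j,0}$.

**Putting everything together.** Let $A_k$ be the event that, before episode $k$, some decoy's score is at least that of type $0$. The event $A_1$ always holds. By Steps 1–3, with probability $1-o(1)$, the event $A_k$ holds for every $k\le K$ up to and including the first play of type $0$.

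On $A_k$, that decoy has $K^2$ copies, so $\pi_k$ gives type $0$ probability at most $K^{-2}$, whatever $\eta$ is. Type $0$ is therefore played at all with probability at most $o(1)+1/K$. None of these bounds depends on $\eta$ or $\sigma$. If type $0$ is never played, the regret is $K\Delta/2=K/(M2^{M+2})$. ∎

## E Technical Tools

**(T1) Exponential weights** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Suppose that $n$ gain vectors $f_t\in\mathbb R^{\mathcal A}$ take values in an interval of length $D$, and let $p_t\propto\exp(\eta\sum_{j<t}f_j)$. Then, for every $a$,
$$\sum_t\big(f_t(a)-\langle p_t,f_t\rangle\big)\le\frac{\log|\mathcal A|}{\eta}+\frac{\eta nD^2}8.$$

**(T2) Uniform concentration** (Jin et al., 2020, Lemma D.4). Let $s_i$ be adapted to a filtration $(\mathcal G_i)$, and let $\phi_i$ be $\mathcal G_{i-1}$-measurable with $\|\phi_i\|_2\le1$. Set $\Lambda_n=I+\sum_{i\le n}\phi_i\phi_i^\top$. Let $\mathcal V$ be a fixed class of functions bounded by $D$, with sup-norm $\rho$-covering number $N$. With probability at least $1-\delta'$, for all $n$ and all $V\in\mathcal V$,
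$$\Big\|\sum_{i\le n}\phi_i\big(V(s_i)-\mathbb E[V(s_i)\mid\mathcal G_{i-1}]\big)\Big\|^2_{\Lambda_n^{-1}}\le4D^2\Big[\frac d2\log(n+1)+\log\frac N{\delta'}\Big]+8n^2\rho^2.$$

**(T3) Elliptical potential** (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). In the notation of (T2),
$$\sum_{i\le K}\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\le2d\log(1+K).$$

**(T4) Tail bounds.** If $\xi\sim\mathcal N(0,I_d)$, then $\Pr(\|\xi\|_2>\sqrt d+\sqrt{2L})\le e^{-L}$. A sum of $K$ martingale differences bounded by $D$ exceeds $D\sqrt{2KL}$ with probability at most $e^{-L}$ (Azuma). A nonnegative supermartingale started at $1$ ever reaches $v$ with probability at most $1/v$ (Ville).

**(T5) Softmax and covers.** The softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. A Euclidean ball of radius $R$ in $\mathbb R^d$ contains a $\rho$-cover of itself with at most $(1+2R/\rho)^d$ points.
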